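# Unknown Entry Dates and the Value of Initial Conditions in the Dynamic Panel Data Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barbosa and Moreira (2017) recommend conditioning on the first observation of a dynamic panel, because units such as firms have unknown histories. We determine how much can be gained by modeling these histories. The model is a homoskedastic Gaussian autoregression with $N$ units, a fixed number of at least three waves, a coefficient in $[0,1]$, an error variance in $[1/2,2]$, and unrestricted fixed effects. Each unit is known to have started from zero at an unobserved, exogenous date at least $k$ periods before the sample. Uniformly in $k$, the minimax absolute error for the coefficient has exact order

$$\min\{N^{-1/4},k^{-1}\}+N^{-1/4}(\log N)^{-3/4}.$$

Conditioning is therefore rate optimal if and only if $k=O(N^{1/4})$. No minimum age recovers the rate $N^{-1/2}$ available under stationarity.

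We also consider a fixed coefficient in $(0,1)$, with effects of finite variance and ages drawn independently across units from an unknown joint law. If this law has full support, in a sense made precise below, the entry model has exactly the same efficient information as the model with unrestricted initial conditions.

## 1 Introduction

Barbosa and Moreira (2017), henceforth BM, compare three treatments of the first observation in a short dynamic panel. One may subtract it, as Lancaster (2002) does. One may condition on it. Or one may model it, for instance by stationarity, as Blundell and Bond (1998) do. BM show that conditioning is more efficient than subtracting. They also argue that it is safer than modeling, since a firm's first observation depends on when the firm entered. They do not quantify what conditioning gives up.

The two extreme cases are well understood. With unrestricted initial conditions, likelihood estimators can have errors of order $N^{-1/4}$ at a unit root; see Kruiniger (2013, 2025). Under covariance stationarity, the estimator of Han and Phillips (2010) has error $N^{-1/2}$ up to the unit root. Hahn (1999) shows that stationarity also raises the information at a fixed coefficient.

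In this paper, we study the case that motivates BM, under assumptions favorable to modeling. Every unit enters at the known state zero, follows the same law before and during the sample, and is at least $k$ periods old when first observed. Its effect and its entry date are unknown. One might expect a large $k$ to deliver most of the benefit of stationarity.

We find the minimax rate for every $k$, and it shows that this expectation fails when effects are unrestricted. The rate stays at $N^{-1/4}$ until $k$ is of order $N^{1/4}$. It then improves by a factor $(\log N)^{3/4}$ and stops. Even this gain is unavailable to estimators that are invariant to rotations of the units, as the likelihood estimators of BM are. At a fixed coefficient in $(0,1)$, with randomly sampled ages and effects of full support, the entry model adds no efficient information at all.

Finite starting dates appear in Hsiao, Pesaran and Tahmiscioglu (2002), and unit-specific ones in Pesaran and Yang (2023). Kruiniger (2009) and Bun and Kleibergen (2022) study how initial conditions affect particular moment conditions near a unit root. Andrews, Li and Zheng (2026) construct confidence intervals that leave initial conditions unrestricted. These papers analyze particular procedures. To our knowledge, bounds over all estimators have not been obtained for unknown entry dates.

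Our methods borrow from two literatures. Moment matching and the unbiased estimation of approximating functions come from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Carpentier, Delattre, Roquain and Verzelen (2021) found the scale $(\log N)^{-3/2}$ for a normal location problem with one-sided contamination, and the same scale lies behind our logarithm. The efficient score in Section 6 has the form familiar from mixture models with a sufficient statistic; see van der Vaart (1998, Section 25.5) and, for dynamic panels, Park, Sickles and Simar (2007). What is new there is that unknown ages alone generate all the nuisance scores.

Section 2 gives the model and the minimax rate. Section 3 presents the lower bounds, and Section 4 the estimator that attains them. Section 5 treats invariant estimators and bounded effects. Section 6 derives the information bound, and Section 7 concludes. All proofs are in the Appendix.

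## 2 The Model and the Minimax Rate

Unit $i=1,\dots,N$ has an effect $\eta_i\in\mathbb R$ and an integer age $S_i\ge k\ge1$. It follows

$$y_{i,1-S_i}=0,\qquad y_{i,t+1}=\rho y_{i,t}+\eta_i+\sigma u_{i,t},\qquad t=1-S_i,\dots,T,$$

where the $u_{i,t}$ are independent $N(0,1)$. We observe the $N\times(T+1)$ matrix $Y$ with rows $(y_{i,1},\dots,y_{i,T+1})$, where $T\ge2$ is fixed. Effects and ages are incidental parameters. Define

$$\Theta_N(k)=\{\rho\in[0,1],\ \sigma^2\in[1/2,2],\ \eta\in\mathbb R^N,\ \min_iS_i\ge k\},$$

$$\mathcal R_N(k)=\inf_{\hat\rho}\sup_{\Theta_N(k)}E|\hat\rho-\rho|.$$

The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they and the threshold in "large $N$" depend only on $T$.

**Theorem 1.** *For large $N$ and every $k\ge1$,*

$$c\,r_N(k)\le \mathcal R_N(k)\le C\,r_N(k),\qquad r_N(k)=\min\Big\{N^{-1/4},\frac1k\Big\}+\frac{N^{-1/4}}{(\log N)^{3/4}}.$$

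The theorem follows from Lemmas 2 to 5 below. Lemma 4 attains $N^{-1/4}$ conditionally on arbitrary first observations, so the theorem measures the cost of conditioning.

We now fix notation, dropping the index $i$. Put

$$\delta=1-\rho,\qquad q=\rho^S,\qquad m=\sum_{j=0}^{S-1}\rho^j,\qquad v=\sigma^2\sum_{j=0}^{S-1}\rho^{2j}.$$

Then $y_1=m\eta+n$ with $n\sim N(0,v)$, and

$$\frac qm\le\frac1k,\qquad \frac1m=\delta+\frac qm,\qquad v\le2m,\qquad \delta v=\frac{\sigma^2(1-q^2)}{1+\rho},\qquad \delta q^2\le\frac1k. \tag{1}$$

Call $d=\eta-\delta y_1$ the drift, and let $g=q\eta$ be its mean. We have

$$d=g-\delta n=\frac qm\,y_1-\frac nm. \tag{2}$$

Under stationarity $g$ would be zero. In the entry model it can have any size, but (2) shows that the drift has the sign of $y_1$, up to the noise $n/m$.

Let $X_t=y_{t+1}-y_t$ for $t=1,\dots,T$, and let $\mathbf 1$ be the $T$-vector of ones. Let $F$ be the $T\times T$ matrix with entries $F_{st}=\rho^{s-t-1}$ for $s>t$ and zero otherwise. Then

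$$X=K(d\mathbf 1+\sigma u),\qquad K=I-\delta F. \tag{3}$$

In particular, $X_1=d+\sigma u_1$ and $X_2=\rho X_1+\sigma(u_2-u_1)$. Since $F+F'=\mathbf 1\mathbf 1'-I+O(\delta)$,

$$\rho KK'=I-\delta\mathbf 1\mathbf 1'+O(\delta^2). \tag{4}$$

Thus, when $\sigma^2=\rho$, a rise in $\delta$ is offset to first order by an equal rise in the variance of the drift. The question is whether first observations can reveal this offset.

## 3 Two Lower Bounds

**Lemma 2.** *For large $N$ and every $k$, $\mathcal R_N(k)\ge c\min\{N^{-1/4},1/k\}$.*

The proof mixes finitely many cohorts with ages of order $1/\delta$. Their effects are chosen so that the first observation has the same law in every cohort. Reweighting the cohorts then conceals a proportional change in $\delta$, up to terms of order $\delta^2$.

**Lemma 3.** *For large $N$ and every $k$, $\mathcal R_N(k)\ge cN^{-1/4}(\log N)^{-3/4}$.*

Here all units are very old and have very large positive first observations. Their mean drifts are nonnegative, so we cannot simply add symmetric noise to the drift. Instead, we imitate an increase in variance by moving a small mass of positive drifts.

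## 4 A Rate-Optimal Estimator

Write $\langle a,b\rangle=a'b/N$ for $a,b\in\mathbb R^N$, and let $x_t=(X_{i,t})_{i\le N}$. All estimators are truncated to $[0,1]$. Set $z=x_1+x_2$ and

$$\hat\beta=\frac{\langle x_1,z\rangle}{\langle x_1,x_1\rangle},\qquad \hat D=\Big(\hat\beta^2+1-\frac{\langle z,z\rangle}{\langle x_1,x_1\rangle}\Big)_+,\qquad \hat\rho_1=\hat\beta-\hat D^{1/2}.$$

This is the smaller root of the three-wave likelihood equation studied by Bun, Carree and Juodis (2017).

**Lemma 4.** *For large $N$, and conditionally on any effects and first observations, $E|\hat\rho_1-\rho|\le CN^{-1/4}$.*

To improve on it, fix a small numerical constant $c_0$, specified in the proof of Lemma 5, and let

$$\lambda=(c_0\log N)^{-3/2},\qquad h=\lambda^{1/2}N^{-1/4},\qquad \tau=h/\lambda.$$

The second estimator is that of Anderson and Hsiao (1981) with a bounded instrument. With $\Phi$ the standard normal distribution function, put

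$$\zeta_i=2\Phi(\tau y_{i,1})-1,\qquad \hat\rho_2=\frac{\langle\zeta,x_2\rangle}{\langle\zeta,x_1\rangle}.$$

The third estimator uses the sign information in (2). For $Z\sim N(0,1)$ and $\mathrm i=\sqrt{-1}$, define

$$\chi(x)=\lambda^2\sin^4\sqrt{x/\lambda},\qquad f_\nu(x)=E\chi(x+\mathrm i\sqrt\nu Z).$$

The function $\chi$ is entire. It is close to $x^2$ near zero and is at most $\lambda^2$ on the positive axis. The real function $f_\nu$ undoes normal noise of variance $\nu$. Let $\hat\nu$ be $\langle x_1-x_2,x_1-x_2\rangle/2$ truncated to $[1/2,3]$, and let

$$\hat\rho_3=1+\frac{2}{\hat\nu N}\sum_{i=1}^Nf_{\hat\nu}\big(\operatorname{sign}(y_{i,1})X_{i,1}\big).$$

Finally, set

$$\hat\rho=\begin{cases}\hat\rho_1&\text{if }\hat D^{1/2}\ge N^{-1/5},\\ \hat\rho_2&\text{if }\hat D^{1/2}<N^{-1/5}\text{ and }|\langle\zeta,x_1\rangle|\ge\tau,\\ \hat\rho_3&\text{otherwise.}\end{cases}$$

**Lemma 5.** *For large $N$ and $k\ge N^{1/4}$, $\sup_{\Theta_N(k)}E|\hat\rho-\rho|\le C(h+1/k)$.*

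The estimator does not depend on $k$. When drifts are large, $\hat\rho_1$ is accurate. When many units have appreciable drifts, the instrument is strong. Otherwise the panel is nearly stationary apart from a few units, and $\chi$ limits the bias that they cause.

## 5 Invariant Estimators and Bounded Effects

Lancaster's estimator, the invariant likelihood estimator of Moreira (2009), and the conditional estimator of BM all depend on the data only through $Y'Y$.

**Theorem 6.** *For large $N$ and every $k$, any estimator that is a function of $Y'Y$ has maximum risk at least $cN^{-1/4}$ over $\Theta_N(k)$.*

This bound is attained by $\hat\rho_1$. Among these estimators, therefore, knowledge of a minimum age never improves the rate.

The second term in Theorem 1 arises from large effects. The first term does not. To see this, we bound the mean square of the long-run means $\eta_i/\delta$ by a multiple of the stationary variance.

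**Theorem 7.** *Add to $\Theta_N(k)$ the restriction $N^{-1}\sum_i\eta_i^2\le L(1-\rho)$, where $L$ exceeds a constant depending on $T$. For large $N$ and uniformly in $k$, the minimax risk then has exact order $\min\{N^{-1/4},1/k\}+N^{-1/2}$, with constants depending on $T$ and $L$.*

Even under this restriction, conditioning is rate optimal exactly when $k=O(N^{1/4})$. The stationary rate requires a minimum age of order $N^{1/2}$.

## 6 The Information in the First Observation

The preceding rates are driven by coefficients near one. We now fix $\rho\in(0,1)$, $\sigma>0$ and $k$. Let the pairs $(\eta_i,S_i)$ be independent draws, independent of the errors, from an unknown law $G$ on $\mathbb R\times\{k,k+1,\dots\}$ with $E\eta^2<\infty$. We say that $G$ has *full support* if it dominates the product of Lebesgue measure and counting measure. Define

$$\bar u=\frac{\mathbf 1'u}{\sqrt T},\qquad s=\frac1{\sqrt T}\sum_{t=1}^T(y_{t+1}-\rho y_t)=\sqrt T\eta+\sigma\bar u,\qquad \psi=E[\bar u\mid y_1,s].$$

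With $\bar F=\mathbf 1'F\mathbf 1/T$ and $A=\mathbf 1'F'F\mathbf 1/T-\bar F^2$, put

$$\mathcal I(G)=A\Big(\frac{T\,Ed^2}{\sigma^2}+E\psi^2-1\Big)+\operatorname{tr}(FF')-\frac{2T}{T-1}\bar F^2.$$

**Theorem 8.** *(A) If $G$ has full support, the efficient information for $\rho$ is $\mathcal I(G)>0$. It is the same in the entry model and in the model that leaves the law of $(y_1,\eta)$ unrestricted.*

*(B) For every $G$ with $E\eta^2<\infty$ and every $\epsilon>0$,*

$$\liminf_{N\to\infty}\ \inf_{\hat\rho}\ \sup\ N\,E_{\rho',\sigma',G'}(\hat\rho-\rho')^2\ge\frac1{\mathcal I(G)}.$$

*The supremum is over entry models with $|\rho'-\rho|\le\epsilon$, $|\sigma'-\sigma|\le\epsilon$ and $\int(1+\eta^2)\,d|G'-G|\le\epsilon$.*

Suppose that $G$ has a single age and centered normal effects. Then $E\psi^2=(1+T\operatorname{Var}(\eta\mid y_1)/\sigma^2)^{-1}$. Substitution shows that $1/\mathcal I(G)$ is the asymptotic variance in Lemma 6 of BM, normalized by $\sqrt N$ instead of $\sqrt{NT}$. At such a law, an arbitrarily small share of units of unknown age prevents any locally uniform improvement on their conditional estimator.

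## 7 Conclusion

In the Gaussian entry model with unrestricted effects, a known entry state and a minimum age improve the worst-case rate by at most a factor $(\log N)^{3/4}$, and this factor is attained. At a fixed coefficient in $(0,1)$ and a law of full support, they add no efficient information. These results give an efficiency argument for conditioning, in addition to the robustness argument of BM.

The estimator of Section 4 serves to show that the rate is sharp. Its constants have not been tuned for practice, and its analysis uses normality and the zero entry state. The lower bounds apply to every model that contains ours.

## Appendix: Proofs

Symbols introduced within a proof are local to it.

### Preliminaries

We use Le Cam's two-point bound. Suppose two priors on the incidental parameters, with coefficients $\rho_0$ and $\rho_1$, induce laws of the data within total variation $1/2$. Then the maximum risk of any estimator is at least $|\rho_1-\rho_0|/4$.

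Let $\gamma$ be the standard normal law of the relevant dimension, and let $\|\cdot\|_p$ be the norm of $L^p(\gamma)$. For laws with $\gamma$-densities $\ell_0$ and $\ell_1$, the Kullback–Leibler divergence is at most

$$\int\frac{(\ell_1-\ell_0)^2}{\ell_0}\,d\gamma\le\|\ell_1-\ell_0\|_4^2\,\|1/\ell_0\|_2.$$

By Pinsker's inequality, the $N$-fold products are within total variation $1/4$ whenever

$$N\|\ell_1-\ell_0\|_4^2\,\|1/\ell_0\|_2\le1/8. \tag{5}$$

Let $\ell(\mu,\Sigma)$ be the $\gamma$-density of $N(\mu,\Sigma)$, with $\Sigma$ in a small fixed neighborhood of $I$. Its parameter derivatives are polynomials times $\ell(\mu,\Sigma)$. Gaussian integration shows that it is a smooth map into $L^4(\gamma)$, with derivatives up to order four bounded by $Ce^{C|\mu|^2}$. It also gives $\|1/\ell(0,\Sigma)\|_2\le C$.

For $x\in\mathbb R^T$ and $z\in\mathbb C$, write

$$L_z(x)=\exp(z\mathbf 1'x-Tz^2/2)=\sum_{j\ge0}H_j(x)\,z^j/j!.$$

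The map $z\mapsto L_z$ is entire with values in $L^4(\gamma)$, and $\|L_z\|_4\le e^{3T|z|^2/2}$. For scalars $\mu$ and $t\ge0$,

$$\ell(\mu\mathbf 1,I+t\mathbf 1\mathbf 1')=E\,L_{\mu+\sqrt tZ}. \tag{6}$$

By smoothness, the Taylor coefficients obtained from (6) also apply to negative $t$.

### Proof of Lemma 2

*The cohorts.* Let $\varepsilon>0$ be small, and take $\theta\in[1,2]$, $\delta=\theta\varepsilon$ and $\sigma^2=\rho$. Fix finitely many numbers $q_j\in(0,1)$. Cohort $j$ has

$$S=\lceil\delta^{-1}\log(1/q_j)\rceil,\qquad \eta\sim N\big(0,(\varepsilon^{-1}-v)/m^2\big).$$

This is well defined, because $p:=\varepsilon v\le1/2$ by (1). In every cohort, $Z=\sqrt\varepsilon\,y_1$ is standard normal, and $n\mid y_1\sim N(py_1,v(1-p))$. By (2),

$$d\mid Z\sim N(\sqrt\varepsilon\,bZ,\ \delta+\varepsilon\kappa),\qquad b=\frac{\theta(q-p)}{1-q},\qquad \kappa=\frac{\theta^2p(1-p)}{(1-q)^2}-\theta.$$

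As $(\theta,\varepsilon)\to(1,0)$, we have $q\to q_j$ and $p\to(1-q_j^2)/2$. With $x=1-q_j$, this gives

$$b\to\frac1x-2+\frac x2,\qquad \kappa\to\frac1x-\frac52+x-\frac{x^2}4.$$

*The weights.* For these limits, the six functions $1,b,b^2,b^3,\kappa,b\kappa$ of $x$ are linearly independent. Indeed, in a vanishing combination, the coefficients of $x^{-3},x^3,x^{-2},x^2,x^{-1}$ successively eliminate $b^3,b\kappa,b^2,\kappa,b$. Moreover, $b$ takes both signs on $(0,1)$.

We can therefore choose the $q_j$ so that the limiting vectors $(1,b,b^2,b^3,\kappa,b\kappa)'$ span $\mathbb R^6$ and include both signs of $b$. Choose strictly positive cohort probabilities under which the limit of $b$ averages to zero, and let $\bar w\in\mathbb R^6$ be the average of these vectors.

For $(\theta,\varepsilon)$ near $(1,0)$, the matrix of the actual vectors has a bounded right inverse. A small correction of the probabilities then makes their average exactly $\bar w$, with all probabilities bounded away from zero. Fix $\theta_1>1$ close enough to one. The two hypotheses are $\theta=1$ and $\theta=\theta_1$, with units drawn independently using the corrected probabilities.

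*The distance.* By (3) and (4), within a cohort $X\mid Z\sim N(\alpha Z,\Sigma)$, where

$$\alpha=\sqrt\varepsilon\,b(\mathbf 1-\delta F\mathbf 1),\qquad \Sigma=I+\varepsilon\kappa\mathbf 1\mathbf 1'+O(\varepsilon^2).$$

The vector $(Z,X)$ is centered normal with covariance near the identity. By Taylor's theorem and (6), its $\gamma$-density is

$$1+\sqrt\varepsilon\,bZ(H_1-\delta X'F\mathbf 1)+\frac\varepsilon2(b^2Z^2+\kappa)H_2+\frac{\varepsilon^{3/2}}6(b^3Z^3+3b\kappa Z)H_3+O(\varepsilon^2)$$

in $L^4(\gamma)$. Average over cohorts. The term linear in $b$ vanishes, and the other displayed terms agree under the two hypotheses. Hence $\|\ell_1-\ell_0\|_4\le C\varepsilon^2$. Also $\|1/\ell_0\|_2\le C$, because the probabilities are bounded below.

Take $\varepsilon=c\min\{N^{-1/4},1/k\}$ with $c$ small. Then all ages are at least $k$ and (5) holds. The two coefficients differ by $(\theta_1-1)\varepsilon$. ∎

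### Proof of Lemma 3

*Step 1: units with a stationary deviation.* Take $\delta$ small and $\sigma^2=\rho$. Let $\ell_{\delta,g}$ be the $\gamma$-density of $X$ when the mean drift is $g$ and $v=\sigma^2/(1-\rho^2)$. This normal law has mean $gK\mathbf 1$ and covariance

$$\rho K\Big(I+\frac{\delta}{1+\rho}\mathbf 1\mathbf 1'\Big)K'=I-\frac\delta2\mathbf 1\mathbf 1'+O(\delta^2).$$

Thus $\ell_{0,g}=L_g$ and $\ell_{\delta,0}=1-\delta H_2/4+O(\delta^2)$. The bounds on $\partial_g\ell_{\delta,g}$ and $\partial_\delta\partial_g\ell_{\delta,g}$ yield a constant $a\ge3T/2$ such that

$$\|\ell_{\delta,\tilde g}-L_g+\delta H_2/4\|_4\le C(\delta^2+\delta ge^{ag^2})\qquad\text{for } g\ge0,\ \tilde g\in[\rho g,g]. \tag{7}$$

*Step 2: imitating a variance by positive drifts.* Put $R=\sqrt{\log N}$, $\beta=2a+4$ and $r=(6\beta)^{-2}R^{-3}$. On $[r,R]$, define the signed measure

$$\mu(dg)=-\frac e\pi\,\frac{t\cos t}{g^3}\,e^{-\beta g^2}\,dg,\qquad t=\sqrt{g/r-1}.$$

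We claim that

$$\int ge^{ag^2}\,d|\mu|\le\frac2r,\qquad \Big\|\frac{H_2}2-\int(L_g-1)\,d\mu\Big\|_4\le CN^{-2}. \tag{8}$$

The first bound follows from $t\le\sqrt{g/r}$. For the second, let

$$\omega=\sqrt{1-z/r},\qquad W(z)=\omega e^{1-\omega}e^{-\beta z^2},$$

using the principal square root. The function $W$ is analytic off $[r,\infty)$, with $W(0)=1$ and $W'(0)=0$. The residue of $(L_z-1)W(z)/z^3$ at zero is therefore $H_2/2$.

Integrate this function around the disk $|z|<R$ slit along $[r,R]$. On the upper side of the slit $\omega=-\mathrm it$, so the two sides together contribute $2\pi\mathrm i\int(L_g-1)\,d\mu$.

On the circle, $\operatorname{Re}\omega\ge0$ and $|\omega|\le CR^2$. If $|\arg z|\le\pi/6$, then $\operatorname{Re}z^2\ge R^2/2$. Otherwise,

$$(\operatorname{Re}\omega)^2=\frac{|1-z/r|+1-\operatorname{Re}z/r}{2}\ge\frac{R-\operatorname{Re}z}{2r}\ge\frac R{16r}=\Big(\frac{3\beta R^2}2\Big)^2.$$

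In both cases $|W(z)|\le CR^2e^{-\beta R^2/2}$. The circle thus contributes at most $Ce^{(a-\beta/2)R^2}=CN^{-2}$ in norm. This proves (8).

*Step 3: two laws for the drift.* Let $\varepsilon=c\,r^{1/2}N^{-1/4}$, $\delta_0=\varepsilon$ and $\delta_1=2\varepsilon$. Define probability laws $\pi_1$ and $\pi_0$ by completing $\varepsilon\mu_+/2$ and $\varepsilon\mu_-/2$, respectively, with atoms at zero. By (8), the mass away from zero is at most $\varepsilon/r^2$, which is below $1/2$ for large $N$.

Let $\ell_j=\int\ell_{\delta_j,\tilde g}\,d\pi_j(g)$, for any measurable choice of $\tilde g\in[\rho_jg,g]$. By (7) and (8),

$$\|\ell_1-\ell_0\|_4\le\Big\|\frac\varepsilon2\int(L_g-1)\,d\mu-\frac\varepsilon4H_2\Big\|_4+\frac{C\varepsilon^2}r\le CN^{-2}+Cc^2N^{-1/2}.$$

Since $\ell_0\ge\ell_{\delta_0,0}/2$, condition (5) holds for small $c$ and large $N$.

*Step 4: realization by ages and effects.* Fix $N$ and $k$, and let $M\to\infty$. Under hypothesis $j$, draw $g\sim\pi_j$ and, independently, $U$ uniform on $[M,M+\sqrt M]$. Set $\eta=\delta U$, and let $S$ be the least integer with

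$$\delta M\rho^S\le\max\{g,1/M\}.$$

Since $g\le R$, the ages tend to infinity uniformly, and eventually exceed $k$. Put $\tilde g=\delta M\rho^S$ if $g>0$, and $\tilde g=0$ otherwise. Then $\tilde g\in[\rho g,g]$ and $q\eta=\tilde g+O(M^{-1/2})$.

Each of the following replacements changes the law of $(y_1,X)$ by $o(1)$ in total variation.

1. Replace $q\eta$ by $\tilde g$ in $X$. Given $(g,U,n)$, this is a vanishing shift of a nonsingular normal law.
2. Replace $y_1=(1-q)U+n$ by $U$. Given $(g,n,u)$, this moves the endpoints of a uniform law of width about $\sqrt M$ by at most $|n|+2R/\delta$.
3. Replace $v$ by its limit $\sigma^2/(1-\rho^2)$.

Afterwards, $y_1$ is independent of $X$ and has the same law under both hypotheses, while $X$ has density $\ell_j$. The bound in Step 3 is uniform in the choice of $\tilde g$. So for large $M$ the two laws of $Y$ are within total variation $1/2$, and $\mathcal R_N(k)\ge\varepsilon/4$. ∎

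### Proof of Lemma 4

Condition on the vector $d$ of drifts, and let $\tilde x=z-\rho x_1$, which has entries $d_i+\sigma u_{i,2}$. Put

$$\hat c=\frac{\langle x_1,\tilde x\rangle}{\langle x_1,x_1\rangle},\qquad \Delta=1-\frac{\langle\tilde x,\tilde x\rangle}{\langle x_1,x_1\rangle}.$$

Then $\hat\beta=\rho+\hat c$ and $\hat D=(\hat c^2+\Delta)_+$. With $B=\langle d,d\rangle+\sigma^2$, define

$$\xi=B^{-1}\max\big\{|\langle x_1,x_1\rangle-B|,\ |\langle\tilde x,\tilde x\rangle-B|,\ |\langle x_1,\tilde x\rangle-\langle d,d\rangle|\big\}.$$

Each difference is a centered Gaussian polynomial of degree two, with variance at most $CB^2/N$. Hence $E\xi^p\le C_pN^{-p/2}$ for every $p>0$.

On $\{\xi\le1/2\}$, we have $|\Delta|\le4\xi$ and $|\hat c-\langle d,d\rangle/B|\le4\xi$. In particular $\hat c\ge-4\xi$, and therefore

$$|\hat\rho_1-\rho|\le8\xi+\min\{2\xi^{1/2},\ 4\xi\hat D^{-1/2}\}. \tag{9}$$

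Taking expectations and using $P(\xi>1/2)\le C/N$ proves the lemma. ∎

### Proof of Lemma 5

The sets $\Theta_N(k)$ decrease in $k$, so we may assume $N^{1/4}\le k\le1/h$. The loss is at most one, so events of probability $O(h)$ may be discarded.

*Step 1: the first branch.* By (9), the event on which $\hat\rho_1$ is used contributes at most $CN^{-3/10}=o(h)$ to the risk.

Outside an event of probability $O(N^{-1})$, we have $\xi\le N^{-2/5}$. If also $\hat D^{1/2}<N^{-1/5}$, then $|\hat c|\le3N^{-1/5}$, and so $\langle d,d\rangle\le10N^{-1/5}$.

Let $w=E\langle d,d\rangle$. Each $d_i$ is normal with variance at most two, so $\operatorname{Var}\langle d,d\rangle\le8w/N$. If $w>20N^{-1/5}$, Chebyshev's inequality shows that the other two branches have probability $O(N^{-4/5})$, and we are done.

Assume from now on that $w\le20N^{-1/5}$. If $\delta\ge1/k$, then (1) gives $w\ge c\delta$. In all cases, therefore,

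$$b^2:=\delta+1/k\le CN^{-1/5}.$$

In particular, $b\le\lambda$ for large $N$.

*Step 2: the second branch.* Since $X_2-\rho X_1=\sigma(u_2-u_1)$ and $|\zeta_i|\le1$, the event on which $\hat\rho_2$ is used contributes at most $2N^{-1/2}/\tau=2h$.

The variance of $\langle\zeta,x_1\rangle$ is at most $C/N$. If its mean exceeds $2\tau$, the third branch has probability at most $C/(N\tau^2)=Ch^2$, and we are done. Assume then that $E\langle\zeta,x_1\rangle\le2\tau$.

For one unit, Gaussian integration by parts gives

$$E[\zeta X_1]=g\Big\{2\Phi\Big(\frac{\tau m\eta}{\sqrt{1+\tau^2v}}\Big)-1\Big\}-2\delta v\tau\,E\Phi'(\tau y_1).$$

The subtracted term is at most $2\tau$. By (1), $m|\eta|\ge k|g|$ and $m|\eta|/\sqrt v\ge\sqrt{k/2}\,|g|$. Also $\tau^2k\le h/\lambda^2\le1$. The argument of $\Phi$ therefore has the sign of $g$ and magnitude at least $c\tau k|g|$. As $\tau k\le1/\lambda$, the first term is at least

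$$c\min\{|g|,\tau kg^2\}\ge c\tau k\min\{\lambda^2,g^2\}.$$

Averaging over units yields

$$\frac1N\sum_{i=1}^N\min\{g_i^2,\lambda^2\}\le\frac Ck. \tag{10}$$

It remains to bound the unconditional risk of $\hat\rho_3$ at parameters satisfying these restrictions.

*Step 3: bounds on $\chi$.* For $t\ge0$ and $z\in\mathbb C$,

$$|\operatorname{Im}\sqrt{t+z}|^2=\tfrac12(|t+z|-t-\operatorname{Re}z)\le|z|.$$

Together with $|\sin z|\le e^{|\operatorname{Im}z|}$, this gives the first of the following bounds, in which $Q(z)=\exp(4\sqrt{|z|/\lambda})$:

$$|\chi(t+z)|\le\lambda^2Q(z),\qquad |\chi''(t+z)|\le CQ(z),\qquad |\chi(z)-z^2|\le C\lambda^{-1}|z|^3Q(z). \tag{11}$$

The second is Cauchy's estimate on a circle of radius $\lambda$. The third follows from the power series when $|z|\le\lambda$, and from the first bound otherwise.

*Step 4: the bias.* Since $X_1-X_2=\delta d+\sigma(1+\delta)u_1-\sigma u_2$, the mean of $\hat\nu$ before truncation is

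$$\nu=\sigma^2(1+\delta)+\delta^2(\sigma^2+w)/2\in[1/2,3].$$

Moreover, $E(\hat\nu-\nu)^2\le C/N$. Write $e=\operatorname{sign}(y_1)$. Integrating the power series of $\chi$ over $u_1$ gives

$$Ef_\nu(eX_1)=E\chi(V),\qquad V=ed+\mathrm i\sqrt{\nu-\sigma^2}\,Z.$$

By (1) and (2), we may write $V=eg+z_1=(q/m)|y_1|+z_2$. Here $|z_1|+|z_2|\le Cb|\mathcal Z|$ for a standard normal vector $\mathcal Z\in\mathbb R^3$. Also $EV^2=g^2+\alpha$, where

$$\alpha=\delta^2v-(\nu-\sigma^2)=-\sigma^2\delta/2+O(\delta^2+1/k).$$

If $|g|\le\lambda$, the third bound in (11) and the first representation of $V$ give

$$|E\chi(V)-\alpha|\le C(g^2+b^3/\lambda).$$

If $|g|>\lambda$, the first bound in (11) and the second representation give $|E\chi(V)|\le C\lambda^2$, while $|\alpha|\le Cb^2\le C\lambda^2$.

Now use (10), and note that $b^3/\lambda+\delta^2=o(h)$. We obtain

$$\frac1N\sum_{i=1}^NEf_\nu(e_iX_{i,1})=-\frac{\sigma^2\delta}2+O(h+1/k). \tag{12}$$

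*Step 5: the sampling error.* We have $\partial_\nu f_\nu(x)=-\tfrac12E\chi''(x+\mathrm i\sqrt\nu Z)$ and

$$eX_1=(q/m)|y_1|-en/m+e\sigma u_1.$$

By (11), Jensen's inequality and Young's inequality,

$$E\sup_{\nu'\in[1/2,3]}\big(|f_{\nu'}|+|\partial_{\nu'}f_{\nu'}|\big)^2(eX_1)\le CEe^{C\sqrt{|\mathcal Z|/\lambda}}\le Ce^{C_1\lambda^{-2/3}}Ee^{|\mathcal Z|^2/4},$$

where $C_1$ is a numerical constant. Take $c_0=1/(5C_1)$, so that the right side is at most $CN^{1/5}$. Independence across units and the Cauchy–Schwarz inequality then give

$$E\Big|\frac1N\sum_i\big\{f_{\hat\nu}(e_iX_{i,1})-Ef_\nu(e_iX_{i,1})\big\}\Big|\le CN^{-2/5}.$$

Combine this with (12), $\hat\nu\ge1/2$ and $E|\hat\nu-\sigma^2|\le C(\delta+N^{-1/2})$. It follows that $E|\hat\rho_3-\rho|\le C(h+1/k)$. ∎

### Proof of Theorem 6

Let $y\in\mathbb R^N$ contain the first observations, and let $\mathbf X$ be the matrix of increments. The statistic $Y'Y$ is equivalent to the Gram matrix of $(y,\mathbf X)$. Take $\varepsilon=cN^{-1/4}$, $\delta\in\{\varepsilon,2\varepsilon\}$ and $\sigma^2=\rho$.

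Give the units $i\ge2$ age $k$ and effects $\eta_i\sim N(0,(\delta-\delta^2v)/q^2)$. Then $d_i\sim N(0,\delta)$, and by (4) their increments are $N(0,I+O(\varepsilon^2))$.

Give unit 1 the effect $\delta U$, with $U$ uniform on $[M,2M]$, and an age so large that $M\rho^{S_1}\to0$ as $M\to\infty$. Keep $N$ and $k$ fixed. The law of its increments converges to $N(0,I+O(\varepsilon))$.

Let $e_1$ be the first coordinate vector. Choose a rotation $P=P(y)$ with $Py=|y|e_1$ and $P\to I$ in probability. Rotation leaves the Gram matrix unchanged. Given $(y,d)$, the matrix $P\mathbf X$ has the law of $\mathbf X$ with $d$ replaced by $Pd$, and $Pd-d\to0$ in probability. Up to $o(1)$ in total variation, the Gram matrix thus has the law of a fixed function of $(|y|,\mathbf X)$.

As in Step 4 of the proof of Lemma 3, replace the mean drift of unit 1 by zero. Given all variables other than $U$, the law of $|y|$ is then within $o(1)$ of the uniform law on $[M,2M]$. So in the limit only $\mathbf X$ distinguishes the hypotheses. The Kullback–Leibler divergence between its two limiting laws is at most $C(N\varepsilon^4+\varepsilon^2)$, and the two-point bound applies for small $c$. ∎

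### Proof of Theorem 7

The priors in Lemma 2 satisfy $E\eta^2\le1/(\varepsilon m^2)\le C\delta$. For large $L$, Markov's inequality gives the restriction probability at least $9/10$ under each prior. Conditioning on it increases the total variation distance by at most $1/5$, so the bound of Lemma 2 remains valid.

For the bound $cN^{-1/2}$, compare $\rho=0$ with $\rho=cN^{-1/2}$, taking $\eta=0$, $\sigma=1$ and $S_i=k$. The divergence per unit is $O(\rho^2)$, uniformly in $k$.

For the upper bound, use $\hat\rho_1$ if $k<N^{1/4}$. Otherwise use the estimator $1+2\langle x_1,x_2\rangle/\langle x_1,x_1\rangle$ of Han and Phillips (2010). The restriction gives $N^{-1}\sum_ig_i^2\le L/k$. By (1),

$$E\langle x_1,x_1\rangle=\frac{2\sigma^2}{1+\rho}+O(1/k),\qquad E\langle x_1,x_2\rangle=\rho E\langle x_1,x_1\rangle-\sigma^2.$$

The ratio of the second mean to the first is $-\delta/2+O(1/k)$. Both statistics have variance $O(1/N)$, and the first mean is at least $1/2$. The truncated estimator therefore has risk $O(1/k+N^{-1/2})$. ∎

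### Proof of Theorem 8

*Step 1: the scores.* Consider the submodels $(1+t'\varphi)\,dG$, where $\varphi(\eta,S)$ is a bounded vector with mean zero. The model that also observes $(\eta,S)$ is differentiable in quadratic mean in $(\rho,\sigma,t)$. This holds because $E\eta^2<\infty$, $v\ge\sigma^2$, and $m$, $v$ and their derivatives are locally bounded uniformly in $S$. The observed model inherits this property, and its scores are conditional expectations of the complete-data scores (van der Vaart, 1998, Section 25.5).

Let $\iota=\mathbf 1/\sqrt T$, $H=I-\iota\iota'$ and $w=Hu$. At the true parameters, the data are equivalent to $(y_1,s,w)$, and $w\sim N(0,H)$ is independent of $(\eta,S,y_1,s)$. The scores for $G$ are therefore the functions $E[\varphi\mid y_1,s]$.

*Step 2: completeness.* Let $G$ have full support. We show that these scores are dense among the centered, square-integrable functions of $(y_1,s)$. Let $f$ be such a function, orthogonal to all of them. Then, for Lebesgue-almost every $\eta$ and every $S\ge k$,

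$$E[f\mid\eta,S]=0,\qquad E[f^2\mid\eta,S]<\infty.$$

Fix such an $\eta$, and put

$$v_\infty=\frac{\sigma^2}{1-\rho^2},\qquad x=\frac{y_1-\eta/\delta}{\sqrt{v_\infty}},\qquad z=-\frac{\eta}{\delta\sqrt{v_\infty}}.$$

Given $(\eta,S)$, the variable $x$ is $N(qz,1-q^2)$ and independent of $s$. Let $f_\eta(x)$ be the integral of $f$ over $s\sim N(\sqrt T\eta,\sigma^2)$. The Cauchy–Schwarz inequality, applied at a large $S$, gives

$$\int|f_\eta(x)|e^{-x^2/3}\,dx<\infty. \tag{13}$$

Hence the integral $\Gamma(q)$ of $f_\eta$ against the $N(qz,1-q^2)$ density extends holomorphically to a neighborhood of $q=0$. It vanishes along the sequence $\rho^S\to0$, so all its Taylor coefficients vanish. By Mehler's formula,

$$0=\Gamma^{(j)}(0)=\mathrm{He}_j(z)\int f_\eta\,\mathrm{He}_j\,d\gamma,\qquad j\ge0,$$

where the $\mathrm{He}_j$ are the Hermite polynomials.

These polynomials have countably many zeros in all. So for almost every $\eta$, every moment of $f_\eta\,d\gamma$ is zero. By (13), this measure has an entire Fourier transform, which forces $f_\eta=0$ almost everywhere. Fubini's theorem and completeness of the normal location family in $s$ now give $f=0$.

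*Step 3: the efficient score.* The part of the $\rho$-score that comes from $y_1$ is a function of $(y_1,s)$. To compute the rest, let $\bar e=s-\sqrt T\delta y_1=\sqrt Td+\sigma\bar u$. The vector of lagged outcomes is $y_1\mathbf 1+F(\bar e\iota+\sigma w)$, so the remaining part is

$$\sigma^{-1}\{y_1\mathbf 1+F(\bar e\iota+\sigma w)\}'(\psi\iota+w).$$

Up to a function of $(y_1,s)$, the $\sigma$-score is proportional to $w'w$. Put $a=HF\iota$ and $b=HF'\iota$, and note that $\operatorname{tr}(HF)=-\bar F$. By Step 2, the efficient score is

$$(\bar ea/\sigma+\psi b)'w+w'Fw+\frac{\bar F}{T-1}\,w'w. \tag{14}$$

When the law of $(y_1,\eta)$ is unrestricted, its scores are still functions of $(y_1,s)$, and they include the scores for $G$. The efficient score is therefore again (14).

Reversal of time transposes $F$, so $|a|^2=|b|^2=A>0$. With $\tilde F=HFH$ and $\operatorname{tr}F^2=0$, we have

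$$\operatorname{tr}\tilde F\tilde F'=\operatorname{tr}FF'-\bar F^2-2A,\qquad \operatorname{tr}\tilde F^2=-\bar F^2-2a'b.$$

Also $E\bar e^2=TEd^2+\sigma^2$ and $E[\bar e\psi]=\sigma$. The variance of (14) is thus

$$A\Big(\frac{E\bar e^2}{\sigma^2}+E\psi^2\Big)+2a'b+\operatorname{tr}\tilde F\tilde F'+\operatorname{tr}\tilde F^2-\frac{2\bar F^2}{T-1}=\mathcal I(G).$$

The term linear in $w$ cannot vanish, because $|a|=|b|>0$ and $E\bar e^2/\sigma^2>1\ge E\psi^2$. This proves (A).

*Step 4: arbitrary laws.* Let $G_\alpha=(1-\alpha)G+\alpha G_*$, where $G_*$ has full support and finite second moment in $\eta$. For small $\alpha>0$, the law $G_\alpha$ lies strictly inside the neighborhood in (B). The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21) bounds the normalized local quadratic risk below by the reciprocal of the efficient information. Applied at $G_\alpha$, it gives the bound $1/\mathcal I(G_\alpha)$.

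The functional $Ed^2$ is linear in $G$. If $p$ denotes the density of $(y_1,s)$ given $(\eta,S)$, then

$$E\psi^2=\iint\frac{(\int\bar u\,p\,dG)^2}{\int p\,dG}\,dy_1\,ds.$$

This functional is convex in $G$ and bounded by one. Hence $\limsup_{\alpha\to0}\mathcal I(G_\alpha)\le\mathcal I(G)$, which proves (B). ∎
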